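# Second-order conditions for bang-bang control of wave equations: a necessary condition along light rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of semilinear wave equations on the $d$-dimensional torus, with bounded controls and a convex control cost that has affine pieces. For elliptic problems with a regular switching set, quadratic growth is characterized by positivity of the Hessian plus a surface integral. We show that this test is incomplete for waves if $d\ge2$ and the Hessian involves the velocity. For a Lipschitz switching function and continuous coefficients, every local minimizer satisfies a further inequality along the light rays issuing from the switching set. The proof uses a Besicovitch-type construction. Together, the two conditions are no-gap conditions if the control cost is piecewise affine, the switching surfaces are spacelike, and the velocity enters only through a quadratic term in the objective. Here, locality allows large changes of the control only near the switching set. We also give a tracking problem with a stationary control that passes the known test in every dimension, is the unique global minimizer for $d=1$, and is not a local minimizer for any $d\ge2$.

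**MSC (2020).** 49K20, 49K30, 49J52, 35L71, 42B37

## 1 Introduction

This article deals with the problem

$$\text{Minimize}\quad \Phi(u):=F(u)+G(u):=\int_Q L(t,x,y_u,\partial_ty_u)+\int_Q g(u),\tag{1.1}$$

where $Q=(0,T)\times\mathbb T^d$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $y_u$ solves

$$\Box y+a(y,\partial_ty)=u,\qquad \Box:=\partial_t^2-\Delta,$$

with fixed initial data in $H^1\times L^2$. The function $g$ is convex, has a compact domain, and is affine on finitely many intervals. This covers bang-bang problems, sparse problems and the convexified $L^0$-cost.

Let $\bar u$ be stationary, let $\bar w=-F'(\bar u)$, and let $\mathcal Z$ be the switching set, on which $\bar w$ equals the slope of an affine piece of $g$. For elliptic equations in up to three dimensions, and under structural assumptions on $\bar w$, D. and G. Wachsmuth [15] proved that quadratic growth in $L^1$ is equivalent to

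$$F''(\bar u)\mu^2+G''(\bar u,\bar w;\mu)>0\qquad\text{for all measures }\mu\ne0.\tag{1.2}$$

The second subderivative $G''$ contains an integral over $\mathcal Z$, which can compensate for negative curvature of $F$. We ask whether (1.2) is the complete second-order test for other state equations as well, once the space of directions is chosen appropriately.

For wave equations it is not, and we identify the missing condition. Let $q$ be the coefficient of the squared linearized velocity in $F''(\bar u)$, and let $\beta$ be the damping coefficient of the linearized equation. We assume that $\bar w$, $q$, $\beta$ are continuous and that $a$, $L$ satisfy the smoothness conditions of Assumption 2.1. Our results are the following.

1. Let $d\ge2$ and let $\bar w$ be Lipschitz. If $\bar u$ is a local minimizer, then
$$\int_{t_1}^{t_2}q(\gamma(t))\exp\Big(-\int_{t_1}^t\beta(\gamma(s))\,ds\Big)\,dt\ge0\tag{1.3}$$
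for every segment of a light ray $\gamma$ that starts on $\mathcal Z$ and ends on $\mathcal Z$ or at time $T$ (Theorem 4.3). No regularity of $\mathcal Z$ is needed. The curvature $G''$ does not appear, so it cannot compensate for any violation of (1.3), however small.

2. Let $d\ge2$, let $g$ be piecewise affine, and let $\mathcal Z$ consist of regular spacelike surfaces. Suppose that the velocity enters (1.1) only through a quadratic term in $L$. Then (1.2) and the strict form of (1.3) together are equivalent to quadratic growth in $L^1$ for the control and in $H^1$ for the state (Theorem 5.5). The growth holds in neighborhoods that allow large changes of $u$ only near $\mathcal Z$. If $q\ge0$, it holds in $L^1$-balls.

3. For a sparse $L^2$-tracking problem with nonlinear damping, we exhibit a stationary control that satisfies (1.2) with a uniform constant. The data depend on $t$ only. This control is the unique global minimizer if $d=1$, and it is not a local minimizer if $d\ge2$ (Theorem 6.1).

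We briefly review earlier work. Sufficient conditions for bang-bang control of partial differential equations go back to Casas [2], who used an extended critical cone. Conditions in terms of measures on the switching set were introduced in [3].

The curvature term and the corresponding no-gap theorem are due to Christof and G. Wachsmuth [4]. They were extended to more general integrands in [15] by way of the pre-conjugate of $G$. That article closes by suggesting a space adapted to $G$ in place of the space of measures. Later contributions treat problems posed over measures [17] and elliptic equations in arbitrary dimension [16]. The argument of [15] needs a norm in which $F''(\bar u)$ is bounded and $G$ grows quadratically above its linearization. Corollary 4.5 shows that no such norm exists if $d\ge2$ and one of the integrals (1.3) is nonzero.

For semilinear wave equations, no-gap conditions were obtained in [10], with a quadratic control cost and a different type of constraint. We are not aware of earlier no-gap conditions for distributed bang-bang control of wave equations, or of an optimality condition like (1.3).

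The mechanism behind (1.3) can be described heuristically. Let $m$ be the distance of $\bar w$ to the slopes of the affine pieces of $g$. Consider a wave of unit energy which travels along a ray and occupies a set of measure $p(t)^2$ at time $t$. A bounded control can amplify it by $\int p\,dt$ at the cost $\int mp^2\,dt$. For $d=1$, the cross-section of a travelling wave is constant, and the quotient $(\int p)^2/\int mp^2$ stays bounded near a simple zero of $m$. If $p$ can be prescribed freely, the supremum of the quotient is $\int dt/m=\infty$. We show that for $d\ge2$ the cross-section can be prescribed up to a universal factor.

Placing waves with random signs on overlapping tubes is Fefferman's idea [6]; see [13] for Wolff's version for the wave equation. Our tubes are a randomized variant of the construction used in [9]. Random trees of tubes appear in [1], and the prescription of cross-sections is in the spirit of Falconer's theorem on sets with prescribed projections [5].

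Section 2 fixes the setting, and Section 3 constructs the tubes. The necessary condition is proved in Section 4 and the no-gap theorem in Section 5. Section 6 contains the example.

## 2 Setting and expansion of the objective

We write $\|\cdot\|$ for the norm of $L^2(Q)$, $H^1$ for $H^1(Q)$, and $|E|$ for the Lebesgue measure of a set $E$. A bold letter denotes a function together with its time derivative, as in $\mathbf z=(z,\partial_tz)$. Primes on $a$ and $L$ denote derivatives with respect to the argument in $\mathbb R^2$.

Fix $\bar u\in\operatorname{dom}G$ with state $\bar y$. Let $z=Sh$ solve

$$\Box z+a'(\bar{\mathbf y})\cdot\mathbf z=h$$

with zero initial data, and let $S_0$ be the corresponding operator for $\Box$. We define $\bar w\in L^2(Q)$ by

$$-\int_Q\bar wh=\int_QL'(\cdot,\bar{\mathbf y})\cdot\mathbf z\qquad\forall h\in L^2(Q),\ z=Sh.$$

Further, we set

$$H:=L''(\cdot,\bar{\mathbf y})+\bar w\,a''(\bar{\mathbf y}),\qquad q:=H_{22},\qquad\beta:=\partial_2a(\bar{\mathbf y}),\qquad F''(\bar u)h^2:=\int_Q\mathbf z^\top H\mathbf z.$$

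**Assumption 2.1 (standing assumptions).**

(i) $a\in C^2(\mathbb R^2)$, the derivatives $a'$ and $a''$ are bounded, and $a''$ is Lipschitz.

(ii) $L\colon Q\times\mathbb R^2\to\mathbb R$ is measurable in $(t,x)$ and $C^2$ in the last argument, with $L(\cdot,0)\in L^1(Q)$ and $L'(\cdot,0)\in L^2(Q)^2$. Moreover, $L''$ is bounded and Lipschitz in the last argument, uniformly in $(t,x)$.

(iii) $g$ is convex and lower semicontinuous, and $\operatorname{dom}g$ is a compact interval. The set $\mathcal B$ of kinks of the conjugate $j:=g^\star$ is finite and nonempty.

(iv) $\bar w$, $q$ and $\beta$ are continuous on $\bar Q$, and $\bar w\in\partial g(\bar u)$ a.e. in $Q$.

The energy estimate and the definition of $S$ give

$$\|Sh\|_{H^1}\le C\|h\|_{L^1(0,T;L^2)},\qquad Sh=z_0-S\big(a'(\bar{\mathbf y})\cdot\mathbf z_0\big)\ \text{ with }z_0=S_0h.\tag{2.1}$$

We put

$$m:=\operatorname{dist}(\bar w,\mathcal B),\qquad\mathcal Z:=\{m=0\},\qquad D(u):=G(u)-G(\bar u)-\int_Q\bar w(u-\bar u)\ge0.$$

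Local optimality will refer to the sets

$$U_\varepsilon:=\big\{u\in\operatorname{dom}G\ \big|\ \|u-\bar u\|_{L^1}\le\varepsilon,\ \ |u-\bar u|\le\varepsilon\text{ a.e. on }\{m\ge\varepsilon\}\big\}.$$

Similar neighborhoods are used for discontinuous controls of ordinary differential equations [12]. A local minimizer in $L^1(Q)$ minimizes $\Phi$ on some $U_\varepsilon$, so our necessary conditions apply to it.

Remainders will be measured by $N(\zeta):=\|\min(|\zeta|,|\zeta|^2)\|$. They are smaller in the special case

$$a(\zeta)=a_0(\zeta_1),\qquad L(t,x,\zeta)=\tfrac12q(t,x)\big(\zeta_2-\zeta_d(t,x)\big)^2+L_0(t,x,\zeta_1).\tag{2.2}$$

Here $\zeta_d\in L^2(Q)$, the weight $q$ may change sign, and $\beta=0$.

**Lemma 2.2.** For $u\in\operatorname{dom}G$, $h=u-\bar u$ and $z=Sh$, we have

$$\|y_u-\bar y-z\|_{H^1}\le CN(\mathbf z),\qquad\big|\Phi(u)-\Phi(\bar u)-D(u)-\tfrac12F''(\bar u)h^2\big|\le C\|z\|_{H^1}N(\mathbf z).$$

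Under (2.2), $N(\mathbf z)$ can be replaced by $N(z)$, which is $o(\|z\|_{H^1})$ as $\|z\|_{H^1}\to0$.

*Proof.* Let $R_a(\zeta):=a(\bar{\mathbf y}+\zeta)-a(\bar{\mathbf y})-a'(\bar{\mathbf y})\cdot\zeta$, and define $R_L$ in the same way. The function $e=y_u-\bar y-z$ has zero initial data and solves

$$\Box e+a(\mathbf y_u)-a(\bar{\mathbf y}+\mathbf z)=-R_a(\mathbf z).$$

Since $a$ is Lipschitz and $|R_a(\zeta)|\le C\min(|\zeta|,|\zeta|^2)$, Gronwall's lemma gives the first estimate.

Next, $y_u-\bar y=S(h-R_a(\mathbf z+\mathbf e))$. By the definition of $\bar w$,

$$\Phi(u)-\Phi(\bar u)=D(u)+\int_QR(\mathbf y_u-\bar{\mathbf y}),\qquad R:=R_L+\bar wR_a.\tag{2.3}$$

We have $|R'(\zeta)|\le C|\zeta|$ and $|R(\zeta)-\frac12\zeta^\top H\zeta|\le C|\zeta|\min(|\zeta|,|\zeta|^2)$. Together with $\|e\|_{H^1}\le CN(\mathbf z)\le C\|z\|_{H^1}$, this proves the second estimate.

Under (2.2), both $R_a(\zeta)$ and $R(\zeta)-\frac12\zeta^\top H\zeta$ depend on $\zeta_1$ only. Finally, Sobolev's inequality gives $N(z)\le C\|z\|_{H^1}^s$ for some $s\in(1,2]$. ∎

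## 3 Tubes with prescribed cross-sections

We need a family of straight tubes in the $(t,\xi)$-plane whose union has a prescribed width at each time. In contrast to the usual Besicovitch construction, too much overlap is as harmful as too little. We therefore estimate both the size of the union and the second moment of the multiplicity.

Let $\varphi\colon[0,2]\to(0,\infty)$ be Lipschitz. For an even integer $M$, put

$$J:=2M,\qquad\tau_j:=j/M,\qquad\ell_j:=2^{-j}\varphi(\tau_j),\qquad j=1,\dots,J.$$

To the binary words $\sigma$ of length $1,\dots,J$ we attach independent random variables $X_\sigma$, uniformly distributed on $[-1,1]$. A word $\sigma$ of length $J$, with initial segments $\sigma|j$, defines the line

$$x_\sigma(t):=\sum_{j=1}^J\ell_jX_{\sigma|j}\,(t-\tau_j).\tag{3.1}$$

Fix $A\in C_c^\infty((-1,1))$ with $0\le A\le1$ and $\int A^2=1$. We set

$$\rho(t,\xi):=\sum_{|\sigma|=J}A\big(2^J(\xi-x_\sigma(t))\big)^2,\qquad E(t):=\bigcup_{|\sigma|=J}\big(x_\sigma(t)+[-2^{-J},2^{-J}]\big).$$

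Then $\rho(t,\cdot)$ is a probability density supported in $E(t)$.

**Lemma 3.1.** If $M$ is large enough, then for all $t\in[0,1]$

$$\mathbb E\int\rho(t,\xi)^2\,d\xi\le\frac{19\,M\log M}{\varphi(t)},\qquad\mathbb E|E(t)|\le\frac{104\,\varphi(t)}{M\log M}.$$

*Proof.* We assume $\operatorname{Lip}(\varphi)/M\le\frac12\min\varphi$ and put $c_j:=\varphi(\tau_j)(|t-\tau_j|+1/M)$. Replacing $\varphi(\tau_j)$ by $\varphi(t)$ changes each $1/c_j$ by $O(1)$. Comparison with the harmonic series thus shows, for large $M$ and uniformly in $t\in[0,1]$,

$$\frac{M\log M}{2\varphi(t)}\le\sum_{j\le3M/2}\frac1{c_j}\le\sum_{j\le J}\frac1{c_j}\le\frac{3M\log M}{\varphi(t)}.\tag{3.2}$$

We start with the second moment. Let $\sigma\ne\sigma'$ differ first at position $j$. There is $i\in\{j,j+1\}$ with $i\le J$ and $|t-\tau_i|\ge\frac13(|t-\tau_j|+1/M)$. For $j=J$, this follows from $|t-\tau_J|\ge1$. Hence $\ell_i|t-\tau_i|\ge2^{-j}c_j/12$. The variable $X_{\sigma'|i}$ does not occur in $x_\sigma$. Integrating first over this variable and then over $\xi$, we obtain

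$$\mathbb E\int A\big(2^J(\xi-x_\sigma)\big)^2A\big(2^J(\xi-x_{\sigma'})\big)^2\,d\xi\le\frac{2^{-2J}}{2\ell_i|t-\tau_i|}\le\frac{6\cdot2^{j-2J}}{c_j}.$$

There are $2^{2J-j}$ such ordered pairs, and the terms with $\sigma=\sigma'$ contribute at most $1$ in total. Therefore $\mathbb E\int\rho^2\le1+6\sum_j1/c_j$, and (3.2) gives the first claim.

For the second claim, we adapt the recursion that bounds survival probabilities on trees, cf. [11, 1]. Let $E_j$ be formed like $E(t)$ from the descendants of one word of length $j$, keeping only the terms of index greater than $j$ in (3.1). Then $E_0=E(t)$. Moreover, $E_{j-1}$ is distributed as the union of two independent copies of $\ell_jX(t-\tau_j)+E_j$, where $X$ is uniform on $[-1,1]$ and independent of $E_j$.

Let $P(\xi)$ be the probability that one such copy contains $\xi$. Then $\int P=\mathbb E|E_j|$, and $P$ vanishes outside $[-s_j,s_j]$, where

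$$s_j:=\sum_{i=j}^J\ell_i|t-\tau_i|+2^{-J}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E|E_{j-1}|=\int(2P-P^2)\,d\xi\le2\,\mathbb E|E_j|-\frac{(\mathbb E|E_j|)^2}{2s_j}.$$

For $I_j:=2^j\,\mathbb E|E_j|>0$, this reads $I_{j-1}\le I_j\big(1-I_j/(4\cdot2^js_j)\big)$. Consequently,

$$\frac1{I_{j-1}}\ge\frac1{I_j}+\frac1{4\cdot2^js_j}.$$

For $j\le3M/2$ and large $M$, we have

$$2^js_j\le c_j\sum_{k\ge0}2^{-k}(1+k)^2+2^{-M/2}\le13c_j.$$

Thus $1/I_0\ge\frac1{52}\sum_{j\le3M/2}1/c_j$, and (3.2) finishes the proof. ∎

Averaging turns this into a deterministic statement. It is essential that the constant does not depend on $\varphi$.

**Theorem 3.2.** Let $\varphi\colon[0,T]\to(0,\infty)$ be Lipschitz and put $C_0:=105$. There are finitely many $v_i\in\mathbb R$ and $A_i\in C_c^\infty(\mathbb R)$ such that $\rho(t,\xi):=\sum_iA_i(\xi-tv_i)^2$ satisfies, for all $t\in[0,T]$,

$$\int\rho(t,\xi)\,d\xi=1,\qquad|\{\rho(t,\cdot)>0\}|\le C_0\varphi(t),\qquad\int\rho(t,\xi)^2\,d\xi\le\frac{C_0}{\varphi(t)}.$$

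*Proof.* By rescaling time, we may assume $T=1$. Extend $\varphi$ by a constant to $[0,2]$, fix $M$ as in Lemma 3.1, and put $\Lambda=M\log M$. Let $(\rho^l,E^l)$, $l\in\mathbb N$, be independent copies of the random construction. There is a deterministic $r$ with $E^l(t)\subset[-r,r]$ for all $t\in[0,1]$. The function

$$\rho(t,\xi):=\frac1\Lambda\sum_{l=1}^n\rho^l\Big(t,\frac{n\xi}\Lambda-3lr\Big)$$

has the required form and integral one. Its $n$ summands have disjoint supports, so

$$|\{\rho(t,\cdot)>0\}|\le\frac\Lambda n\sum_{l=1}^n|E^l(t)|,\qquad\int\rho^2\,d\xi=\frac1{\Lambda n}\sum_{l=1}^n\int(\rho^l)^2\,d\xi.$$

The terms on the right are bounded and Lipschitz in $t$, with deterministic constants. Hence the law of large numbers holds uniformly in $t$. By Lemma 3.1, almost every realization satisfies the claim for large $n$. ∎

## 4 A necessary condition along light rays

A *light ray* is a curve $\gamma(t)=(t,x_0+t\omega)$, $t\in[0,T]$, with $|\omega|=1$.

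**Definition 4.1 (critical segments).** A time $t_0\in[0,T]$ is *critical* for $\gamma$ if $\int_Idt/m(\gamma(t))=\infty$ for every neighborhood $I$ of $t_0$ in $[0,T]$. For $t_1<t_2$, we call $\gamma|_{[t_1,t_2]}$ a *critical segment* if $t_1$ is critical and $t_2$ is critical or equal to $T$.

If $t_0$ is critical, then $\gamma(t_0)\in\mathcal Z$. The converse holds if $\bar w$ is Lipschitz.

The next result says that a wave can be created at $t_1$ and removed at $t_2$ at a cost $D$ which is negligible compared with its energy.

**Proposition 4.2.** Let $d\ge2$ and $\hat q\in C(\bar Q)$. Suppose that the integral in (1.3), with $\hat q$ in place of $q$, is negative on some critical segment. Then there is $\theta>0$ with the following property. For all $\Lambda,\varepsilon>0$ there is $u\in U_\varepsilon$ such that $z=S(u-\bar u)$ satisfies

$$\int_Q\hat q\,|\partial_tz|^2+\theta\|z\|_{H^1}^2+\Lambda\big(D(u)+\|z\|^2+N(\mathbf z)^2\big)<0.\tag{4.1}$$

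*Proof.* Denote the negative integral by $-2\vartheta$. We use three parameters, which are chosen in this order: a large $K\ge1$, a small $\eta>0$, and a small $\kappa>0$. Constants $C$ and $C_1$ are independent of $K,\eta,\kappa,\Lambda,\varepsilon$. The symbols $O$ and $o$ refer to $\kappa\searrow0$ with everything else fixed.

*Step 1: the amplitude along the ray.* Choose $\beta_0\in C^\infty([0,T])$ with $|\beta_0-\beta\circ\gamma|<1/K$, and put $\Gamma(t):=\exp(-\frac12\int_{t_1}^t\beta_0)$. If $\beta_0$ is close enough to $\beta\circ\gamma$, then $\int_{t_1}^{t_2}\hat q(\gamma)\Gamma^2<-\vartheta$.

Let $I_0$ be a neighborhood of a critical time. For $s>0$, the probability density $\pi$ on $I_0$ proportional to $1/(m\circ\gamma+s)$ satisfies

$$\int_{I_0}m(\gamma)\pi^2\le\Big(\int_{I_0}\frac{dt}{m(\gamma)+s}\Big)^{-1}\to0\qquad\text{as }s\searrow0.$$

By approximation in $L^2$, there are probability densities $\pi_1,\pi_2\in C_c^\infty((0,T))$, supported arbitrarily close to $t_1$ and $t_2$, for which $\int m(\gamma)\pi_i^2$ is arbitrarily small. If $t_2=T$, we take $\pi_2:=0$ instead. Define

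$$f(t):=\Gamma(t)\int_0^t(\pi_1-\pi_2),\qquad k:=\Gamma\,(\pi_1-\pi_2),\qquad p:=1+|k|,\qquad I:=\operatorname{supp}k.$$

Then $f$ vanishes near $0$, and

$$f'+\tfrac12\beta_0f=k,\qquad|f|\le C,\qquad\int_0^Tp\le C.$$

Let $\gamma_y$ be the ray $\gamma$ shifted by $y\in\mathbb R^d$, and put $m^*(t):=\max_{|y|\le2\delta}m(\gamma_y(t))$. We first choose $\pi_1,\pi_2$ and then, by continuity, a radius $\delta\in(0,1/8)$, such that for all $|y|\le2\delta$

$$\int_0^T\hat q(\gamma_y)f^2<-\vartheta,\qquad|\beta\circ\gamma_y-\beta_0|<\frac1K,\qquad\int_Im^*p^2<\eta,\qquad m^*<\varepsilon\text{ on }I.\tag{4.2}$$

*Step 2: feasible directions and coordinates.* Let $2h_0$ be the smallest length of the intervals $\partial j(b)$, $b\in\mathcal B$. At a point of $Q$, let $b$ be the smallest element of $\mathcal B$ nearest to $\bar w$. Put $\varsigma=1$ if $\bar u$ lies below the midpoint of $\partial j(b)$, and $\varsigma=-1$ otherwise. The convex function $u\mapsto g(u)-bu$ is minimal on $\partial j(b)$. Hence it does not increase from $\bar u$ to $\bar u+\varsigma r$ for $0\le r\le h_0$. This gives

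$$g(\bar u+\varsigma r)-g(\bar u)-\bar w\,\varsigma r\le mr\qquad\forall r\in[0,h_0].\tag{4.3}$$

All functions constructed below are supported within distance $2\delta$ of the ray. We may thus define them on $\mathbb R^d$, in an orthonormal basis with $e_1=\omega$. Write

$$x=x_0+te_1+(s_1,\xi',s_2,\dots,s_{d-1}),\qquad s\in\Sigma:=\{s\in\mathbb R^{d-1}\mid|s|<\delta\}.$$

Choose a Lebesgue point $\xi_0\in(-\delta/2,\delta/2)$ of the map $\xi'\mapsto\varsigma(\cdot,\cdot,\xi')\in L^2((0,T)\times\Sigma)$. We substitute $\xi'=\xi_0+\kappa\xi$ and set $V:=\kappa|\Sigma|$. Finally, fix $\chi\in C_c^\infty(\Sigma)$ with $0\le\chi\le1$ and $\int\chi^2\ge|\Sigma|/2$.

*Step 3: the wave.* Let $v_i$, $A_i$, $\rho$ be given by Theorem 3.2 for $\varphi=p^2$. Put

$$\omega_i:=\sqrt{1-\kappa^2v_i^2}\,e_1+\kappa v_ie_2,\qquad\phi_i:=\kappa^{-3}(\omega_i\cdot x-t),\qquad\alpha_i:=\chi(s)A_i(\xi-tv_i).$$

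With independent, uniformly distributed signs $r_i\in\{\pm1\}$, we define

$$W:=\sum_ir_i\alpha_i\cos\phi_i,\qquad\hat z:=-\frac{\kappa^3}2f\sum_ir_i\alpha_i\sin\phi_i.$$

These functions are supported in a set of measure $O(\kappa)$. For every smooth $b$,

$$\Box(b\sin\phi_i)=(\Box b)\sin\phi_i-2\kappa^{-3}\cos\phi_i\,(\partial_t+\omega_i\cdot\nabla)b.$$

Moreover, $(\partial_t+\omega_i\cdot\nabla)\alpha_i=O(\kappa^2)$ and $\Box(f\alpha_i)=O(\kappa^{-2})$. It follows that, uniformly on $Q$,

$$\hat z=O(\kappa^3),\qquad\partial_t\hat z=\tfrac12fW+O(\kappa),\qquad\nabla\hat z=-\tfrac12fWe_1+O(\kappa),$$

$$\Box\hat z+a'(\bar{\mathbf y})\cdot\hat{\mathbf z}=kW+\tfrac12(\beta-\beta_0)fW+O(\kappa).\tag{4.4}$$

Averaging over the signs gives $\mathbb EW^2\le\chi^2\rho$ and $\mathbb EW^4\le3\chi^4\rho^2$. By Theorem 3.2,

$$\mathbb E\|W\|^2\le TV,\qquad\mathbb E\|W(t)\|_{L^4(\mathbb T^d)}^4\le3C_0V/p(t)^2.\tag{4.5}$$

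Since $p\ge1$, we conclude that

$$\|\hat z\|^2=o(V),\qquad\mathbb E\|\hat z\|_{H^1}^2+\mathbb E\|\hat{\mathbf z}\|_{L^4(Q)}^4\le CV+o(V).\tag{4.6}$$

We also have $\mathbb EW^2=\frac12\chi^2\rho+\frac12\sum_i\alpha_i^2\cos2\phi_i$. In $\mathbb E\int\hat qf^2W^2$, we can freeze $\hat q$ at $\xi'=\xi_0$ with an error $o(V)$. The oscillating terms then contribute $o(V)$, by the Riemann–Lebesgue lemma in $s_1$. Using $\int\rho\,d\xi=1$ and (4.2), we get

$$\mathbb E\int_Q\hat q\,|\partial_t\hat z|^2\le-\frac\vartheta{16}V+o(V).\tag{4.7}$$

*Step 4: the control.* The source $kW$ is too large at some points and takes both signs. We truncate it and add a non-oscillating term. Let $kW-\Theta$ be the pointwise projection of $kW$ onto $[-K,K]$. Let $e$ be equal to $\varsigma$ on $\{t\in I,\ s\in\Sigma,\ \rho(t,\xi)>0\}$ and zero elsewhere. We set

$$h:=\tau\,(kW-\Theta+Ke),\qquad\tau:=\frac{h_0}{2K},\qquad u:=\bar u+h.$$

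Then $0\le\varsigma h\le h_0|e|$. By (4.2), (4.3) and Theorem 3.2, we have $u\in U_\varepsilon$ for small $\kappa$, and

$$D(u)\le h_0\int_Qm|e|\le h_0C_0V\int_Im^*p^2\le h_0C_0\eta V.\tag{4.8}$$

*Step 5: the two corrections hardly change the state.* We have $|\Theta|\le p^2W^2/K$. Thus (4.5) gives $\mathbb E\|\Theta(t)\|_{L^2(\mathbb T^d)}^2\le3C_0Vp(t)^2/K^2$. Minkowski's inequality, $\int p\le C$ and (2.1) imply

$$\mathbb E\|S\Theta\|_{H^1}^2\le CV/K^2.\tag{4.9}$$

Next, we claim that

$$\|Se\|_{H^1}^2=o(V).\tag{4.10}$$

For a boundedly supported $Y\in L^2((0,T)\times\Sigma\times\mathbb R)$, let $Y_\kappa$ be the function on $Q$ given by $\kappa^{-1/2}Y(t,s,\xi)$. Then $\|Y_\kappa\|=\|Y\|_{L^2}$. By the choice of $\xi_0$, we have $\|\kappa^{-1/2}e-Y_\kappa\|\to0$ for one fixed $Y$. It therefore suffices to show $SY_\kappa\to0$ in $H^1$. By (2.1) and density, we may assume $Y\in C_c^\infty$ and replace $S$ by $S_0$.

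Now $Y_\kappa\rightharpoonup0$ in $L^2(Q)$, and $\partial_tY_\kappa$ is bounded in $L^2(Q)$. Hence $\partial_tS_0Y_\kappa$ is bounded in $H^1$, and $\Delta S_0Y_\kappa=\partial_t^2S_0Y_\kappa-Y_\kappa$ is bounded in $L^2(Q)$. Thus $S_0Y_\kappa\rightharpoonup0$ in $H^2(Q)$, and Rellich's theorem proves (4.10).

From (4.2), (4.4), (4.5), (4.9) and (4.10), we obtain

$$z=Sh=\tau(\hat z+\check z)\qquad\text{with}\qquad\mathbb E\|\check z\|_{H^1}^2\le CV/K^2+o(V).$$

*Step 6: conclusion.* The function $r\mapsto\min(r,r^2)$ is $2$-Lipschitz on $[0,\infty)$. Therefore $N(\mathbf z)\le\tau^2\|\hat{\mathbf z}\|_{L^4}^2+2\tau\|\check z\|_{H^1}$. By (4.6) and (4.7), up to terms $o(V)$,

$$\mathbb E\int_Q\hat q|\partial_tz|^2\le\Big(-\frac\vartheta{16}+\frac CK\Big)\tau^2V,\qquad\mathbb E\|z\|_{H^1}^2\le C_1\tau^2V,\qquad\mathbb E\big(\|z\|^2+N(\mathbf z)^2\big)\le\frac{C\tau^2V}{K^2}.$$

Put $\theta:=\vartheta/(32C_1)$. With (4.8), the expectation of the left-hand side of (4.1) is at most

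$$\Big(-\frac\vartheta{32}+\frac{C(1+\Lambda)}K\Big)\tau^2V+\Lambda h_0C_0\eta V+o(V).$$

This is negative if we choose $K$ large, then $\eta$ small, and then $\kappa$ small. Hence (4.1) holds for some choice of signs. ∎

**Theorem 4.3 (ray condition).** Let $d\ge2$ and let Assumption 2.1 hold. If $\bar u$ minimizes $\Phi$ on some $U_\varepsilon$, in particular if it is a local minimizer in $L^1(Q)$, then (1.3) holds on every critical segment.

*Proof.* Otherwise, Proposition 4.2 applies with $\hat q=q$. By Lemma 2.2,

$$\Phi(u)-\Phi(\bar u)\le D(u)+\frac12\int_Qq|\partial_tz|^2+C\|z\|_{H^1}\big(\|z\|+N(\mathbf z)\big).$$

For $\Lambda=2+2C^2/\theta$, Young's inequality bounds this by one half of the left-hand side of (4.1). Thus every $U_\varepsilon$ contains a control with $\Phi(u)<\Phi(\bar u)$. ∎

The theorem restricts where an optimal control can switch.

**Corollary 4.4.** Let $d\ge2$, let $\bar w$ be Lipschitz, and let $\bar u$ minimize $\Phi$ on some $U_\varepsilon$.

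(i) If $q<0$ in $Q$, then $\mathcal Z\subset\{t=T\}$.

(ii) If $\bar w$ is differentiable at $P\in\mathcal Z\cap Q$ with $|\partial_t\bar w(P)|<|\nabla_x\bar w(P)|$, then $q(P)\ge0$.

*Proof.* For (i), apply (1.3) with $t_2=T$. For (ii), let $s>0$ be small. The function $\omega\mapsto\bar w(P+s(1,\omega))-\bar w(P)$ takes both signs on the connected sphere $\mathbb S^{d-1}$. Hence a critical segment of duration $s$ starts at $P$. Divide (1.3) by $s$ and let $s\searrow0$. ∎

The next result shows that no change of the underlying space makes the argument of [15] applicable.

**Corollary 4.5.** Let $d\ge2$, and suppose that the integral in (1.3) is nonzero on some critical segment. Then there is no norm $\|\cdot\|_X$ for which

$$D(u)\ge c\|u-\bar u\|_X^2\qquad\text{and}\qquad|F''(\bar u)(u-\bar u)^2|\le C\|u-\bar u\|_X^2$$

hold on some $U_\varepsilon$ with constants $c,C>0$.

*Proof.* Proposition 4.2 applies to $\hat q=\pm q$ for one choice of the sign. For all large $\Lambda$, Young's inequality and (4.1) give $u\in U_\varepsilon$ with $\pm F''(\bar u)(u-\bar u)^2<-\Lambda D(u)$. For $\Lambda>C/c$, this contradicts the two estimates. ∎

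## 5 No-gap second-order conditions

We now show that (1.3) is exactly what is missing from (1.2) when the switching surfaces are spacelike and (2.2) holds.

**Assumption 5.1.** The function $g$ is piecewise affine on its domain. Further, $\bar w\in C^1(\bar Q)$, $\mathcal Z\subset Q$, and $|\nabla_x\bar w|<|\partial_t\bar w|$ on $\mathcal Z$.

This assumption holds throughout the section. By the implicit function theorem, $\mathcal Z$ is a finite covering of $\mathbb T^d$. Ordering the sheets by time shows that it consists of $C^1$-graphs $t=\psi_i(x)$, $i=1,\dots,l$, with

$$0=:\psi_0<\psi_1<\dots<\psi_l<\psi_{l+1}:=T,\qquad|\nabla\psi_i|<1.$$

Every light ray meets each graph exactly once. The control $\bar u$ is constant on each slab $Q_i:=\{\psi_i<t<\psi_{i+1}\}$. We denote its jump at $t=\psi_i$ by $k_i\ne0$.

We have $|\{m\le s\}|\le Cs$ for all $s>0$. Moreover, $[\bar w-m,\bar w+m]\subset\partial g(\bar u)$. Hence, for $u\in\operatorname{dom}G$,

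$$\int_Qm|u-\bar u|\le D(u),\qquad\int_Qm|u-\bar u|^2\le CD(u),\qquad\|u-\bar u\|_{L^1}^2\le CD(u).\tag{5.1}$$

The last estimate follows by minimizing $\|u-\bar u\|_{L^1}\le Cs+D(u)/s$ over $s$.

For $v\in L^2(\mathbb T^d)^l$, we define

$$\mu_v:=\sum_{i=1}^lv_i(x)\,\delta(t-\psi_i(x)),\qquad G''(v):=\sum_{i=1}^l\int_{\mathbb T^d}\frac{|\partial_t\bar w(\psi_i(x),x)|}{|k_i|}\,v_i(x)^2\,dx.$$

Here $G''(v)$ is the surface integral of [15, Theorem 4.13] for $G''(\bar u,\bar w;\mu_v)$, written in graph coordinates.

### 5.1 Sources on the switching set

**Lemma 5.2.** Let $\psi\in C^1(\mathbb T^d)$ with $|\nabla\psi|<1$. Suppose that $z$ is of class $H^1$ and $\Box z$ is of class $L^2$ on a slab $\{r_-<t-\psi<r_+\}$. Put $\mathcal E(r):=\|\nabla_{t,x}z(\psi+r,\cdot)\|_{L^2(\mathbb T^d)}$. Then, for a.e. $r,r_0\in(r_-,r_+)$,

$$\mathcal E(r)\le C\,\mathcal E(r_0)+C\,\Big|\int_{r_0}^r\|\Box z(\psi+s,\cdot)\|_{L^2(\mathbb T^d)}\,ds\Big|.\tag{5.2}$$

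Moreover, $\|S_0\mu_v\|_{H^1}\le C\|v\|_{L^2}$.

*Proof.* For smooth $z$, integration by parts gives

$$\frac d{dr}\int_{\mathbb T^d}\Big(\tfrac12|\nabla_{t,x}z|^2+\partial_tz\,\nabla_xz\cdot\nabla\psi\Big)\,dx=\int_{\mathbb T^d}\partial_tz\,\Box z\,dx,$$

where the derivatives of $z$ are evaluated at $(\psi(x)+r,x)$. Since $\max|\nabla\psi|<1$, the integral on the left is equivalent to $\mathcal E(r)^2$. This yields (5.2), and the general case follows by mollification.

For the last claim, mollify $v_i\,\delta(t-\psi_i)$ in $t$ and apply (5.2) to the solution on $\mathbb R\times\mathbb T^d$ that vanishes for $t<0$. Taking $r_0<-T$ gives $\mathcal E(r)\le C\|v_i\|_{L^2}$. Hence the solutions are bounded in $H^1$ on bounded time intervals, and we can pass to the limit. ∎

Through (2.1), this defines $S\mu_v\in H^1$. Thus $v\mapsto F''(\bar u)\mu_v^2$ is a bounded quadratic form on $L^2(\mathbb T^d)^l$.

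**Lemma 5.3.**

(i) Let $v$ be continuous and $\varepsilon>0$. For small $\tau>0$ there are $u_\tau\in U_\varepsilon$ such that, as $\tau\searrow0$,
$$\tau^{-1}S(u_\tau-\bar u)\to S\mu_v\ \text{ in }H^1,\qquad\tau^{-2}D(u_\tau)\to\tfrac12G''(v).$$

(ii) Let $0<\tau_n\to0$, let $(u_n-\bar u)/\tau_n$ converge weakly-$\star$ to a measure $\mu$ on $\bar Q$, and let $\tau_n^{-2}D(u_n)\to D_\infty<\infty$. Then $\mu=\mu_v$ for some $v\in L^2(\mathbb T^d)^l$, and $\frac12G''(v)\le D_\infty$.

*Proof.* (i) Obtain $u_\tau$ by moving the switching time $\psi_i$ to $\psi_i+\tau\theta_i$, where $\theta_i=-v_i/k_i$. On the layer in between, the integrand of $D$ equals $|k_i|m$. This gives the limit of $\tau^{-2}D(u_\tau)$. Further,

$$\frac{u_\tau-\bar u}\tau=-\sum_ik_i\int_{\mathbb R}\big(1_{\{0<r<\theta_i\}}-1_{\{\theta_i<r<0\}}\big)\,\delta(t-\psi_i-\tau r)\,dr.$$

The operator $S_0$ commutes with time translations, and these are continuous in $H^1$. Lemma 5.2 and dominated convergence give $\tau^{-1}S_0(u_\tau-\bar u)\to S_0\mu_v$ in $H^1$. Now use (2.1).

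(ii) We use the pre-conjugate argument of [15, Lemma 4.4]. For $\zeta\in C(\bar Q)$, the Fenchel–Young inequality yields

$$D(u_n)\ge\tau_n\int_Q\zeta(u_n-\bar u)-\int_Q\big(j(\bar w+\tau_n\zeta)-j(\bar w)-\tau_n\bar u\zeta\big).$$

Near the graph of $\psi_i$, on which $\bar w=b\in\mathcal B$, the last integrand is $|k_i||\bar w+\tau_n\zeta-b|$ wherever $\bar w-b$ and $\bar w+\tau_n\zeta-b$ differ in sign. Elsewhere it vanishes. Integrating in $t$, as in [15, Lemma 3.5], we obtain

$$D_\infty\ge\langle\mu,\zeta\rangle-\frac12\sum_i\int_{\mathbb T^d}\frac{|k_i|\,\zeta^2}{|\partial_t\bar w|}(\psi_i(x),x)\,dx.$$

By scaling $\zeta$, we see that $\langle\mu,\zeta\rangle$ is bounded by a multiple of the $L^2$-norm of $\zeta|_{\mathcal Z}$. Hence $\mu=\mu_v$. Taking the supremum over $\zeta$ finishes the proof. ∎

### 5.2 Characterization of quadratic growth

We use the following standard form of the propagation theorem for microlocal defect measures.

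**Theorem 5.4 ([8, 14]; see also [7]).** Let $O\subset Q$ be open. Suppose that $z_n\rightharpoonup0$ in $H^1(O)$ and $\Box z_n\to0$ in $L^2_{\rm loc}(O)$. Along a subsequence, there is a nonnegative Radon measure $\nu$ on $O\times\mathbb S^{d-1}$ with $(\partial_t+\omega\cdot\nabla_x)\nu=0$ and

$$\lim_n\int\zeta|\partial_tz_n|^2=\lim_n\int\zeta|\nabla_xz_n|^2=\int\zeta\,d\nu\qquad\forall\zeta\in C_c(O).$$

**Theorem 5.5 (no-gap second-order conditions).** Let $d\ge2$, and let Assumptions 2.1 and 5.1 and the structure (2.2) hold. Consider the conditions

$$F''(\bar u)\mu_v^2+G''(v)>0\qquad\forall v\in L^2(\mathbb T^d)^l\setminus\{0\},\tag{5.3}$$

$$\int_{\{t\,:\,\gamma(t)\in Q_i\}}q(\gamma(t))\,dt>0\qquad\text{for all light rays }\gamma\text{ and }i=1,\dots,l.\tag{5.4}$$

(i) If $\bar u$ minimizes $\Phi$ on some $U_\varepsilon$, then (5.3) and (5.4) hold with "$\ge$".

(ii) Conditions (5.3) and (5.4) hold if and only if there are $c,\varepsilon>0$ such that
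$$\Phi(u)\ge\Phi(\bar u)+\frac c2\Big(\|u-\bar u\|_{L^1}^2+\|y_u-\bar y\|_{H^1}^2\Big)\qquad\forall u\in U_\varepsilon.\tag{5.5}$$

(iii) If $q\ge0$, then (ii) remains true with $U_\varepsilon$ replaced by $\{u\in\operatorname{dom}G\mid\|u-\bar u\|_{L^1}\le\varepsilon\}$.

*Proof.* We begin with necessity. Let (5.5) hold with some $c\ge0$. Subtracting $\frac c2(\zeta_2-\partial_t\bar y)^2$ from $L$ leaves $\bar w$ unchanged and replaces $q$ by $q-c$. By Theorem 4.3, the integral in (5.4) is at least $c$ times the duration of the segment. Lemmas 2.2 and 5.3(i) give

$$F''(\bar u)\mu_v^2+G''(v)\ge c\|S\mu_v\|_{H^1}^2$$

for continuous $v$, and hence for all $v$ by density. Since $S\mu_v\ne0$ for $v\ne0$, this proves (i) and the necessity in (ii) and (iii).

Now let (5.3) and (5.4) hold. By (5.1) and Lemma 2.2, it suffices to prove growth with respect to $D(u)+\|S(u-\bar u)\|_{H^1}^2$. Suppose that this fails. Then there are $u_n\in U_{1/n}$, or merely $u_n\to\bar u$ in $L^1$ in case (iii), such that

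$$\Phi(u_n)-\Phi(\bar u)<\frac{\tau_n^2}n,\qquad\tau_n^2:=D(u_n)+\|S(u_n-\bar u)\|_{H^1}^2.$$

We have $0<\tau_n\to0$. Put $h_n:=(u_n-\bar u)/\tau_n$, $z_n:=Sh_n$ and $D_n:=D(u_n)/\tau_n^2$, so that

$$D_n+\|z_n\|_{H^1}^2=1.\tag{5.6}$$

*Step 1: the weak limit.* By (5.1), $h_n$ is bounded in $L^1$. Along a subsequence, $D_n\to D_\infty$, and Lemma 5.3(ii) shows that $h_n$ converges weakly-$\star$ to some $\mu_v$ with $\frac12G''(v)\le D_\infty$. Passing to the limit in the equation gives $\tilde z_n:=z_n-S\mu_v\rightharpoonup0$ in $H^1$. Lemma 2.2 and Rellich's theorem yield

$$D_\infty+\tfrac12F''(\bar u)\mu_v^2+\tfrac12\limsup_n\int_Qq|\partial_t\tilde z_n|^2\le0.\tag{5.7}$$

*Step 2: $h_n\to0$ in $L^2(\{m\ge s\})$ for every $s>0$.* If $u_n\in U_{1/n}$ and $n\ge1/s$, then (5.1) gives $\int_{\{m\ge s\}}h_n^2\le D_n/(ns)$. In case (iii), the last term in (5.7) is nonnegative. Then (5.3) forces $v=0$ and thus $D_\infty=0$. The claim follows from $\int mh_n^2\le CD_n$.

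*Step 3: no energy concentrates on the graphs.* Fix $i\in\{0,\dots,l+1\}$. For some $s_0>0$, we have $|t-\psi_i|\le Cm$ on $Q\cap\{|t-\psi_i|<s_0\}$. By (5.1) and (5.6), the integral of $|t-\psi_i|\,|\Box z_n|^2$ over this set is bounded.

Apply (5.2) to $z_n$ on one side of the graph, choosing $r_0$ with $s_0/2<|r_0|<s_0$ and $\mathcal E(r_0)\le C$. The Cauchy–Schwarz inequality gives

$$\mathcal E(r)^2\le C\big(1+\log(s_0/|r|)\big)\qquad\text{for a.e. }r\text{ with }|r|<s_0/2\text{ on this side},$$

uniformly in $n$. The right-hand side is integrable in $r$. Hence

$$\lim_{s\searrow0}\ \sup_n\int_{Q\cap\{|t-\psi_i|<s\}}|\nabla_{t,x}\tilde z_n|^2=0.\tag{5.8}$$

*Step 4: propagation between the graphs.* By Step 2, $\Box\tilde z_n=h_n-a_0'(\bar y)\tilde z_n\to0$ in $L^2_{\rm loc}(Q\setminus\mathcal Z)$. Let $\nu$ be the measure from Theorem 5.4, and let $|\nu|$ be its total mass.

Each ray meets $Q_i$ in an interval. In the coordinates $(t,x-t\omega,\omega)$, the restriction of $\nu$ to $Q_i\times\mathbb S^{d-1}$ therefore has the form $dt\otimes\nu_i$, where $\nu_i$ is a measure on the set of rays. By Step 2 and the energy estimate, $z_n\to0$ in $H^1$ near $t=0$. Hence $\nu_0=0$.

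The set of rays is compact. Thus there is $c_0>0$ such that each integral in (5.4) is at least $c_0$ times the duration of its segment. Together with (5.8), this gives

$$\lim_n\int_Qq|\partial_t\tilde z_n|^2=\int q\,d\nu\ge c_0|\nu|,\qquad\lim_n\|\tilde z_n\|_{H^1}^2=2|\nu|.$$

Now (5.7) implies $G''(v)+F''(\bar u)\mu_v^2+c_0|\nu|\le0$. By (5.3), we get $v=0$ and $\nu=0$. Consequently, $z_n\to0$ in $H^1$, and (5.7) gives $D_\infty=0$. This contradicts (5.6). ∎

## 6 Application to a tracking problem with nonlinear damping

A negative coefficient $q$ does not require a nonconvex integrand $L$. It can also be produced by nonlinear damping. For $T=2$ and $\lambda\in(0,1]$, we consider

$$\text{Minimize}\quad\frac12\|y_u-y_d\|^2+\frac12\|u\|_{L^1}\qquad\text{subject to}\quad|u|\le1,$$

where $\Box y_u+\lambda\tanh(\partial_ty_u)=u$ with zero initial data. Here $\mathcal B=\{\pm\frac12\}$.

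Let $\bar u=1$ for $t<1$ and $\bar u=0$ for $t>1$. Its state depends on $t$ only. The velocity $P=\partial_t\bar y$ solves $P'+\lambda\tanh P=\bar u$ with $P(0)=0$. Hence $P$ is Lipschitz and positive on $(0,2]$, and $\beta=\lambda\tanh'(P)$ is Lipschitz and nonnegative. We choose

$$y_d:=\bar y+1-(\beta w)'\in L^\infty(0,2),\qquad w(t):=\tfrac12(2-t)^2.$$

None of these data depends on $d$.

**Theorem 6.1.** For every $d\ge1$, the control $\bar u$ is stationary, Assumptions 2.1 and 5.1 hold, and

$$F''(\bar u)\mu_v^2+G''(v)\ge\tfrac12\|v\|_{L^2}^2\qquad\forall v\in L^2(\mathbb T^d).\tag{6.1}$$

(i) If $d\ge2$, then $\bar u$ does not minimize $\Phi$ on any $U_\varepsilon$. In particular, it is not a local minimizer in $L^1(Q)$.

(ii) If $d=1$ and $\lambda\le1/100$, then $\Phi(u)\ge\Phi(\bar u)+\frac1{32}\|u-\bar u\|_{L^1}^2$ for all feasible $u$.

*Proof.* Since $w(2)=w'(2)=0$, integration by parts gives

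$$\int_Qwh=\int_Q\big(1-(\beta w)'\big)Sh=\int_Q(y_d-\bar y)\,Sh.$$

Thus $\bar w=w$. We have $\bar w>\frac12$ for $t<1$ and $0\le\bar w<\frac12$ for $t>1$. Hence $\bar u$ is stationary and $\mathcal Z=\{t=1\}$. Moreover, $G''(v)=\|v\|_{L^2}^2$ and

$$F''(\bar u)h^2=\int_Q\big(|Sh|^2+q|\partial_tSh|^2\big),\qquad q=\lambda\bar w\tanh''(P)<0\ \text{ in }Q.$$

The function $z=S\mu_v$ vanishes for $t<1$. For $t>1$, it solves $\Box z+\beta\partial_tz=0$ with data $(0,v)$ at $t=1$. Since $\beta\ge0$, we have $\|\partial_tz(t)\|_{L^2}\le\|v\|_{L^2}$. As $|q|\le\frac12$ on $[1,2]$, this proves (6.1). Assertion (i) follows from Corollary 4.4(i).

For (ii), put $h=u-\bar u$ and note that $m\ge\frac12|t-1|$. Every function $b$ on $(0,2)$ with $|b|\le2$ satisfies

$$\Big(\int_0^2|b|\,dt\Big)^2\le8\int_0^2|t-1|\,|b|\,dt\le16\int_0^2m|b|\,dt.\tag{6.2}$$

Applying (6.2) on the lines $x=\text{const}$ and using (5.1) gives $\|h\|_{L^1}^2\le16D(u)$. By d'Alembert's formula,

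$$\partial_tS_0h(t,x)=\frac12\int_0^t\big(h(s,x+t-s)+h(s,x-t+s)\big)\,ds.$$

Applying (6.2) on the characteristics gives $\|\partial_tS_0h(t)\|_{L^2}\le4\sqrt{D(u)}$. The nonlinearity is $\lambda$-Lipschitz, so Gronwall's lemma yields

$$\|\partial_t(y_u-\bar y)\|^2\le32e^{4\lambda}D(u).$$

In (2.3), we have $R_L\ge0$ and $|\bar wR_a(\zeta)|\le\lambda\zeta_2^2$. Therefore

$$\Phi(u)-\Phi(\bar u)\ge(1-32\lambda e^{4\lambda})D(u)\ge\tfrac12D(u)\ge\tfrac1{32}\|h\|_{L^1}^2.\qquad∎$$

Part (ii) also shows that the assumption $d\ge2$ in Theorem 4.3 cannot be dropped.

## 7 Conclusions and outlook

For wave equations in two or more dimensions, positivity of the Hessian plus the curvature term of the switching set does not imply local optimality. The ray condition (1.3) is necessary as well. In the setting of Theorem 5.5, the two conditions together characterize quadratic growth.

Several questions remain open. The sufficiency proof needs spacelike switching surfaces and the structure (2.2), whereas Theorem 4.3 needs neither. For sign-changing $q$, we do not know a no-gap condition on full $L^1$-balls. We expect that it involves the size of $m$ along the whole ray and an optimal constant in constructions like that of Section 3. It would also be of interest to treat variable coefficients and bounded domains, where the rays are curved or reflected.
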